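\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\E{{\mathbb E}}
\def\H{{\mathcal H}}
\def\la{\lambda}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\erfi}{erfi}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{On the Explicit Height Distribution and Expected Number of Local Maxima of Isotropic Gaussian Random Fields on Two-Point Homogeneous Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compute the height density and the expected number of local maxima of a $C^2$ isotropic Gaussian field with nondegenerate Hessian on every two-point homogeneous space, in every dimension. Both are one-dimensional Gaussian integrals of a single entire function. This function is given by a finite Pfaffian in constant curvature and on complex projective and hyperbolic spaces, by finitely many traces of an explicit integral operator on quaternionic spaces, and by a double integral of an $8\times8$ Pfaffian on the octonionic planes. On the two complex planes the expected number is elementary.
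\end{abstract}

{\bf Keywords:} Height distribution; local maxima; Gaussian orthogonal ensemble; Pfaffian; isotropic; projective space; hyperbolic space.

\section{Introduction}

The Kac--Rice formula expresses the expected number and the height distribution of local maxima of a Gaussian field through an expected determinant over the cone of definite matrices. For isotropic fields on $\R^N$ and $\mathbb S^N$, this expectation reduces to the Gaussian orthogonal ensemble (GOE); see Fyodorov (2004) and Cheng and Schwartzman (2015a). Cheng and Schwartzman (2015b) evaluated it for $N\le3$, under a restriction on the covariance. The restriction was removed in Cheng and Schwartzman (2018). Aza\"is and Delmas (2022), following Chiani (2014), used Pfaffians to treat general $N$ and made the case of $\R^4$ explicit. Recently Kuriki, Matsubara and Iso (2026) obtained the height densities of critical points of all indices on $\R^N$, for every $N$, as one-dimensional integrals involving Pfaffians of order $N+2$ or $N+3$. General Gaussian fields on surfaces are treated in Cheng, Yu and Cao (2026).

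Above dimension two, these results use the invariance of the Hessian under the whole orthogonal group. Isotropy does not imply this invariance. The natural parameter spaces of isotropic fields are the two-point homogeneous spaces, which include the projective and hyperbolic spaces over the complex numbers, the quaternions and the octonions. On these spaces the Hessian has two traceless components with different variances, and the GOE eigenvalue density no longer applies. To our knowledge no exact formulae were available there. The exact counts of Douglas, Shiffman and Zelditch (2006) on $\C P^n$ concern holomorphic sections, which are a different model.

Theorem \ref{Thm:main} below extends the explicit formulae to all two-point homogeneous spaces. It assumes $C^2$ smoothness and a nondegenerate Hessian, and it allows Laplace eigenfunctions. On complex spaces of real dimension $2n$ the formula contains one Pfaffian of order $2\lceil n/2\rceil$. In constant curvature the order is $2\lceil N/4\rceil$, about half of that in the earlier formula for $\R^N$; there the gain is only in the size of the formula. On quaternionic spaces the answer is a polynomial in $n$ operator traces, and on the octonionic planes it is a double integral; we do not reduce these further. Proposition \ref{Prop:plane} works out the complex planes. We treat local maxima only.

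The main step is Lemma \ref{Lemma:key}, which integrates out the complex antilinear part of a GOE matrix over the positive definite cone. Its proof combines the norm formula of Faraut and Kor\'anyi (1990) with Pfaffian minor summation. The form of the result was suggested by the error-function Pfaffian of Mehta and Pandey (1983), and its kernel is a relative of the one in Kanzieper (2002). The use of imaginary Gaussian shifts in this problem is due to Kuriki, Matsubara and Iso (2026).

\section{Preliminary GOE Computation}

Throughout, $\phi$ and $\Phi$ are the standard normal density and distribution function, and $Z,Z_1,Z_2,\dots$ are independent standard normal variables. Put $\Delta(a)=\prod_{i<j}(a_j-a_i)$ and $\erfi(x)=\frac2{\sqrt\pi}\int_0^xe^{t^2}dt$. For a real symmetric matrix $Y$ and $p\in\{0,1\}$, let $\det_+^p(Y)=(\det Y)^p$ if $Y$ is positive definite and $\det_+^p(Y)=0$ otherwise. We write $\det_+=\det_+^1$.

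Let $d=1,2,4$ or $8$ be the real dimension of $\mathbb F=\R,\C,\mathbb H$ or $\mathbb O$, and let $N=dn$, with $n=2$ if $d=8$. The $n\times n$ Hermitian matrices over $\mathbb F$ act on $\mathbb F^n=\R^N$. They form a subspace $\H$ of the real symmetric $N\times N$ matrices, which we equip with the inner product $\tr(SS')$. For $\theta>0$, let $Y_\theta$ be the centered Gaussian symmetric matrix whose covariance operator is $\theta^{-1}$ on $\H$ and $1$ on $\H^\perp$. Thus $Y_1$ is a GOE matrix, with density proportional to $e^{-\tr Y^2/2}$. When $d=1$ we always take $\theta=1$. The purpose of this section is to evaluate
\begin{equation}\label{Eq:D}
D(y)=\E\,{\det}_+(Y_\theta+yI).
\end{equation}

For integers $j,q\ge0$ define
\begin{equation}\label{Eq:K}
\begin{split}
\psi_j(a)&=\sum_{l\ge j}\frac{(-1)^{l-j}a^{2l}}{l!}=(-1)^j\Big[e^{-a^2}-\sum_{l<j}\frac{(-a^2)^l}{l!}\Big],\\
K_q(a,b)&=e^{-a^2-b^2}\big[\erfi(b)-\erfi(a)-\erfi(b-a)\big]+\sum_{j=1}^q\frac{\psi_j(a)b^{2j-1}-\psi_j(b)a^{2j-1}}{\Gamma(j+\frac12)}.
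\end{split}
\end{equation}
The kernel $K_q$ is antisymmetric, vanishes at $b=0$, and has polynomial growth on $\R_+^2$. Also set
\[
C_{m,p}=\prod_{j=1}^m\Gamma\Big(p+\frac{j+1}2\Big).
\]
For a skew-symmetric $m\times m$ matrix $Q$ and a row vector $r$ of length $m$, the symbol $\Pf[Q\,|\,r]$ means $\Pf Q$ if $m$ is even and $\Pf\big(\begin{smallmatrix}0&r\\-r^T&Q\end{smallmatrix}\big)$ if $m$ is odd. Every term of a Pfaffian contains each index once. Hence, for an antisymmetric kernel $K$ and absolutely convergent integrals,
\begin{equation}\label{Eq:multilinear}
\int_{\R_+^m}\Pf[K(a_i,a_j)\,|\,\psi(a_j)]\prod_{i=1}^m g_i(a_i)\,da
=\Pf\Big[\iint_{\R_+^2}g_i(a)g_j(b)K(a,b)\,da\,db\,\Big|\int_0^\infty g_j\psi\Big].
\end{equation}
By antisymmetry, replacing $\prod_i g_i(a_i)$ by $\det[g_i(a_j)]$ multiplies the left side by $m!$.

\begin{lemma}\label{Lemma:series}
For every $q\ge0$,
\[
K_q(a,b)=\sum_{j>q}\frac{a^{2j-1}\psi_j(b)-b^{2j-1}\psi_j(a)}{\Gamma(j+\frac12)}.
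\]
\end{lemma}

\begin{proof}
It suffices to take $q=0$. Both sides vanish at $b=0$, and
\begin{equation}\label{Eq:ODE}
(\partial_b+2b)K_0(a,b)=\tfrac2{\sqrt\pi}\big(e^{-a^2}-e^{-2ab}\big).
\end{equation}
We have $(\partial_b+2b)\psi_j(b)=2b^{2j-1}/\Gamma(j)$ and $\psi_j(a)+\psi_{j+1}(a)=a^{2j}/j!$. So $\partial_b+2b$ maps the series to
\[
\sum_{j\ge1}\frac{2(ab)^{2j-1}}{\Gamma(j)\Gamma(j+\frac12)}-\frac{2\psi_1(a)}{\sqrt\pi}-\sum_{j\ge1}\frac{2(ab)^{2j}}{j!\,\Gamma(j+\frac12)}
=\frac2{\sqrt\pi}\big(\sinh 2ab+e^{-a^2}-\cosh 2ab\big),
\]
by the duplication formula. This agrees with \eqref{Eq:ODE}.
\end{proof}

Identify $\R^{2m}$ with $\C^m$. A real symmetric matrix $Y$ then acts as $z\mapsto Az+B\bar z$, where $A$ is Hermitian and $B$ is complex symmetric, and $\tr Y^2=2\tr A^2+2\tr BB^*$. We call $A$ the Hermitian part of $Y$. If $Y$ is positive definite, so is $A$. For a GOE matrix, $A$ and $B$ are independent, with densities proportional to $e^{-\tr A^2}$ and $e^{-\tr BB^*}$.

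We use the following facts from Faraut and Kor\'anyi (1990; 1994, Chapters XI and XIII). Normalize Lebesgue measure $dW$ on complex symmetric matrices by $\int e^{-\tr WW^*}dW=1$, and give holomorphic polynomials the Fock norm $\|g\|^2=\int|g(W)|^2e^{-\tr WW^*}dW$. The polynomials split into an orthogonal sum of irreducible $GL_m(\C)$-modules $\mathcal P_\mu$, indexed by partitions $\mu=(\mu_1\ge\dots\ge\mu_m\ge0)$. The module $\mathcal P_\mu$ is homogeneous of degree $|\mu|$. The trace on $\mathcal P_\mu$ of the substitution $W\mapsto XWX^T$ is the Schur function $s_{2\mu}$ of the eigenvalues of $X$. Finally, for $g\in\mathcal P_\mu$,
\begin{equation}\label{Eq:FK}
\int_{WW^*<I}|g(W)|^2\det(I-WW^*)^p\,dW=\frac{C_{m,p}\,\|g\|^2}{\prod_{i=1}^m\Gamma\big(p+m+1+\mu_i-\frac{i-1}2\big)}.
\end{equation}

\begin{lemma}\label{Lemma:key}
Let $A$ be Hermitian with eigenvalues $a_1,\dots,a_m>0$, let $B$ have density $e^{-\tr BB^*}$, and let $Y$ be the map $z\mapsto Az+B\bar z$. For $p\in\{0,1\}$ and $q=\lceil m/2\rceil+p$,
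\[
\Delta(a)\,\E\,{\det}_+^p(Y)=C_{m,p}\Pf[K_q(a_i,a_j)\,|\,\psi_q(a_j)].
\]
\end{lemma}

\begin{proof}
By unitary invariance we may take $A$ diagonal. Substitute $B=A^{1/2}WA^{1/2}$, which has real Jacobian $(\det A)^{m+1}$. The eigenvalues of $z\mapsto W\bar z$ are plus and minus the singular values of $W$. Hence $Y$ is positive definite exactly when $WW^*<I$, and $\det Y=(\det A)^2\det(I-WW^*)$. With $\nu=m+1+2p$,
\[
\E\,{\det}_+^p(Y)=(\det A)^\nu\int_{WW^*<I}\det(I-WW^*)^p\,e^{-\tr BB^*}\,dW.
\]
The reproducing kernel of the Fock space is $e^{\tr WW'^*}$. Therefore
\[
e^{-\tr BB^*}=\sum_\mu(-1)^{|\mu|}\sum_g\big|g(A^{1/2}WA^{1/2})\big|^2,
\]
where $g$ runs over an orthonormal basis of $\mathcal P_\mu$. Without the signs the sum is $e^{\tr BB^*}$, which is bounded on the domain, so we may integrate term by term. The substitution $W\mapsto A^{1/2}WA^{1/2}$ is self-adjoint on $\mathcal P_\mu$. Its squared Hilbert--Schmidt norm is thus $s_{2\mu}(a)$.

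Put $\ell_i=\nu+i-1+2\mu_{m+1-i}$. Then $(\det A)^\nu\Delta(a)s_{2\mu}(a)=\det[a_j^{\ell_i}]$, and the denominator in \eqref{Eq:FK} is $\prod_i\Gamma(1+\ell_i/2)$. Define
\[
u_\ell(a)=\frac{(-1)^{\lfloor(\ell-1)/2\rfloor}a^\ell}{\Gamma(1+\ell/2)}.
\]
If $m$ is even, then $\nu=2q+1$ and $\sum_i\lfloor(\ell_i-1)/2\rfloor\equiv|\mu|\pmod 2$. If $m$ is odd, then $\nu=2q$ and this sum is congruent to $|\mu|+q-1$. Consequently
\begin{equation}\label{Eq:sumdet}
\Delta(a)\,\E\,{\det}_+^p(Y)=(-1)^{m(q-1)}C_{m,p}\sum\det[u_{\ell_i}(a_j)].
\end{equation}
The sum runs over all $\nu\le\ell_1<\dots<\ell_m$ of alternating parity with $\ell_m$ even.

Let $\Lambda$ be the skew-symmetric matrix with $\Lambda_{\ell\ell'}=\xi_\ell\eta_{\ell'}$ for $\ell<\ell'$, where $\xi$ and $\eta$ are the indicators of the odd and of the even integers. Any skew-symmetric matrix of this product form has Pfaffian $\xi_1\eta_2\xi_3\eta_4\cdots$. Indeed, expand along the first row and use induction; the terms from columns $2j-1$ and $2j$ cancel for $j\ge2$. So a principal sub-Pfaffian $\Pf\Lambda_J$ is $1$ if the elements of $J$ are alternately odd and even, starting with odd, and is $0$ otherwise.

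We apply the minor summation formula of Ishikawa and Wakayama (1995),
\[
\sum_J\Pf(\Lambda_J)\det(U_J)=\Pf(U\Lambda U^T).
\]
Here $U$ has an even number of rows, and $U_J$ is the square submatrix with columns $J$. Take $U_{j\ell}=u_\ell(a_j)$ for $\ell\ge\nu$; all series converge absolutely, so infinitely many columns are allowed. If $m$ is odd, add a row $0$ and a column $2q-1$ whose only nonzero entry is $U_{0,2q-1}=1$. In both cases the left side is the sum in \eqref{Eq:sumdet}. For $i,j\ge1$, Lemma \ref{Lemma:series} gives
\[
(U\Lambda U^T)_{ij}=\sum_{q<l\le l'}\big[u_{2l-1}(a_i)u_{2l'}(a_j)-u_{2l-1}(a_j)u_{2l'}(a_i)\big]=K_q(a_i,a_j).
\]
For odd $m$ the border is $(U\Lambda U^T)_{0j}=\sum_{l\ge q}u_{2l}(a_j)=(-1)^{q-1}\psi_q(a_j)$. Its sign cancels the one in \eqref{Eq:sumdet}.
\end{proof}

For $m\ge1$, $p\in\{0,1\}$, $q=\lceil m/2\rceil+p$ and $w(a)=e^{-\theta(a-y)^2}$, define
\begin{equation}\label{Eq:Pmp}
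\begin{gathered}
P_{m,p}(y;\theta)=\frac{(2\theta)^{m^2/2}\,C_{m,p}}{(2\pi)^{m/2}\prod_{j=0}^{m-1}j!}\,\Pf[Q_{ij}\,|\,r_j]_{i,j=0}^{m-1},\\
Q_{ij}=\iint_{\R_+^2}a^ib^jK_q(a,b)w(a)w(b)\,da\,db,\qquad r_j=\int_0^\infty a^j\psi_q(a)w(a)\,da.
\end{gathered}
\end{equation}

\begin{lemma}\label{Lemma:RC}
If $d=2$, then
\begin{equation}\label{Eq:complex}
D(y)=P_{n,1}(y;\theta).
\end{equation}
If $d=1$, then
\begin{equation}\label{Eq:real}
D(y)=\begin{cases}P_{m,1}(y;1),&N=2m,\\[2pt]
\sqrt2\,(m-1)!\,e^{y^2/2}\,\partial_yP_{m,0}(y;1),&N=2m-1.\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
Take $d=2$ and $n=m$. The Hermitian part of $Y_\theta+yI$ is a shifted matrix from the Gaussian unitary ensemble, independent of $B$. Its unordered eigenvalues have density
\[
\frac{(2\theta)^{m^2/2}}{(2\pi)^{m/2}\prod_{j=1}^mj!}\,\Delta(a)^2\prod_{j=1}^mw(a_j).
\]
Use Lemma \ref{Lemma:key} on one factor $\Delta(a)$, write the other as $\det[a_j^{i-1}]$, and apply \eqref{Eq:multilinear}. This gives $\E\det_+^p(Y_\theta+yI)=P_{m,p}(y;\theta)$, which proves \eqref{Eq:complex} and the even case of \eqref{Eq:real}.

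It also shows that $P_{m,0}(\cdot\,;1)$ is the distribution function of the largest eigenvalue of a GOE matrix of size $2m$. The ordered GOE eigenvalues in size $N$ have density $c_N^{-1}\Delta(x)e^{-|x|^2/2}$, where $c_N=2^{N/2}\prod_{i=1}^N\Gamma(i/2)$. For $N=2m-1$, the density of the largest eigenvalue in size $N+1$ is therefore $(c_N/c_{N+1})e^{-y^2/2}D(y)$. Since $c_{N+1}/c_N=\sqrt2\,(m-1)!$, the odd case follows.
\end{proof}

The integrals in \eqref{Eq:Pmp} reduce to a fixed list of functions, whatever the dimension.

\begin{lemma}\label{Lemma:closed}
For fixed $\theta>0$, $P_{m,p}(y;\theta)$ is a polynomial in
\[
y,\quad e^{-\theta y^2},\quad e^{-\frac{\theta y^2}{1+\theta}},\quad\Phi(\sqrt{2\theta}\,y),\quad\Phi\Big(\frac{\sqrt2\,\theta y}{\sqrt{1+\theta}}\Big),\quad\Omega(y)=\iint_{\R_+^2}e^{-2ab}w(a)w(b)\,da\,db.
\]
The function $\Omega$ is not needed when $\theta=1$.
\end{lemma}

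\begin{proof}
Let $w_j=(2a-\partial_a)^jw$. This is $w$ times a polynomial in $(a,y)$ of degree $j$ in $a$, with leading coefficient $(2+2\theta)^j$. Replacing $a^jw$ by $w_j$ in \eqref{Eq:Pmp} multiplies the Pfaffian by $(2+2\theta)^{m(m-1)/2}$. Since $K_q(a,0)=0$, the new entry with $i<j$ equals
\[
\iint_{\R_+^2}w_i(a)w_{j-1}(b)\,(\partial_b+2b)K_q(a,b)\,da\,db.
\]
By \eqref{Eq:K} and \eqref{Eq:ODE}, $(\partial_b+2b)K_q+\frac2{\sqrt\pi}e^{-2ab}$ is a polynomial in $a$, $b$ and $e^{-a^2}$, of degree at most one in $e^{-a^2}$. The half-line moments of $w$ and of $e^{-a^2}w$ are polynomials in the first five functions of the list. This also settles the border entries.

It remains to treat $\Omega_{ij}=\iint a^ib^j\,\Xi\,da\,db$, where $\Xi=e^{-2ab}w(a)w(b)$. We have
\[
\partial_a\Xi=-2(\theta a+b-\theta y)\Xi,\qquad\partial_b\Xi=-2(a+\theta b-\theta y)\Xi.
\]
Multiply by $a^ib^j$ and integrate by parts. If $\theta\ne1$, the two resulting equations determine $\Omega_{i+1,j}$ and $\Omega_{i,j+1}$ from moments of lower degree and from $e^{-\theta y^2}$ times half-line moments of $w$. Induction on $i+j$ finishes this case. If $\theta=1$, then $\Xi=e^{-y^2}w(a+b)$, so $\Omega_{ij}=e^{-y^2}\frac{i!\,j!}{(i+j+1)!}\int_0^\infty t^{i+j+1}w(t)\,dt$.
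\end{proof}

For $d=4,8$, and again in Section 3, we need to subtract variance from a Gaussian matrix. Square roots of negative numbers are taken on the positive imaginary axis. The case $\dim V=1$, $v>-c$ of the next lemma is in Kuriki, Matsubara and Iso (2026, Lemma 3.5).

\begin{lemma}\label{Lemma:shift}
Let $X_0$ be a nondegenerate centered Gaussian symmetric matrix whose covariance operator equals $c$ times the identity on a subspace $V$. For $v\ge-c$, obtain $X_v$ by changing $c$ to $c+v$ on $V$, and put $\Psi_v(S)=\E\det_+(X_v+S)$ for $S\in V$. Let $Z_V$ be a standard Gaussian vector in $V$. For $v>-c$, the function $\Psi_v$ extends to an entire function on the complexification of $V$, and there
\[
\Psi_v(S)=\E\,\Psi_0(S+\sqrt v\,Z_V).
\]
If $V=\R I$ and $S$ is real, the identity also holds for $v=-c$. All these expectations converge absolutely.
\end{lemma}

\begin{proof}
Let $\gamma_c$ be the centered Gaussian density on $V$ with variance $c$, and let $g=\Psi_{-c}$, a function of polynomial growth. Then $\Psi_v=g*\gamma_{c+v}$ is entire for $v>-c$. For real $x,\eta$ we have $|\gamma_c(x+i\eta)|=\gamma_c(x)e^{|\eta|^2/(2c)}$. So Fubini's theorem applies when $v>-c$, and the claim follows from the Gaussian integral $\E\gamma_c(x-\sqrt vZ_V)=\gamma_{c+v}(x)$.

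For $V=\R I\cong\R$ and $v=-c$, the expectation equals
\[
\frac1{\sqrt{2\pi c}}\int_\R\Big(\int_\R g(S+x)\gamma_c(x)e^{i\eta x/c}\,dx\Big)d\eta.
\]
The function $g$ is locally Lipschitz, and its derivative has polynomial growth. Hence $g(S+\cdot)\gamma_c$ lies in the Sobolev space $H^1(\R)$ and has an integrable Fourier transform. Fourier inversion gives the value $g(S)$.
\end{proof}

Now let $d\in\{4,8\}$, $m=N/2$ and $q=m/2+1$. Put $g_\alpha(a,x)=\partial_x^\alpha e^{-(a-x)^2}/(\alpha!\sqrt\pi)$. Let $L(x_1,\dots,x_n)$ be the $m\times m$ skew-symmetric matrix with entries
\[
L_{(i,\alpha),(j,\beta)}=\iint_{\R_+^2}g_\alpha(a,x_i)g_\beta(b,x_j)K_q(a,b)\,da\,db,\qquad1\le i,j\le n,\quad0\le\alpha,\beta<d/2,
\]
the indices being ordered lexicographically. For $d=4$ define also
\begin{equation}\label{Eq:traces}
\begin{gathered}
W_y(a,b)=\frac{2\sqrt\theta}\pi(b-a)\,e^{-\frac12(a-b)^2-\frac\theta2(a+b-2y)^2},\qquad
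U_y(a,a')=\int_0^\infty W_y(a,b)K_{n+1}(a',b)\,db,\\
t_j(y)=\frac12\tr U_y^j=\frac12\int_{\R_+^j}U_y(a_1,a_2)\cdots U_y(a_j,a_1)\,da.
\end{gathered}
\end{equation}

\begin{lemma}\label{Lemma:HO}
Let $\theta\ne1$ and $\omega=\sqrt{(1-\theta)/(d\theta)}$. If $d=4$, then
\begin{equation}\label{Eq:quaternion}
D(y)=\frac{2^nn!\,C_{2n,1}}{\prod_{j=1}^n(2j)!}\Big(\frac{4\theta}{1-\theta}\Big)^{n(n-1)}\,[z^n]\exp\Big\{\sum_{j=1}^n\frac{(-1)^{j-1}}jt_j(y)z^j\Big\},
\end{equation}
where $[z^n]$ denotes the coefficient of $z^n$. If $d=8$, then
\begin{equation}\label{Eq:octonion}
D(y)=\frac{C_{8,1}}{1680}\Big(\frac{8\theta}{1-\theta}\Big)^8\,\E\,\frac{\Pf L(y+\omega Z_1,y+\omega Z_2)}{(Z_1-Z_2)^8}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Psi(S)=\E\det_+(Y_1+S)$. This function is entire in $S$ and invariant under real orthogonal conjugation. Suppose first that $S$ has distinct eigenvalues $x_1,\dots,x_m$, each of multiplicity two. We may then take $S$ complex linear on $\C^m$. The unordered eigenvalues of the Hermitian part of $Y_1+S$ have density
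\[
\frac{\Delta(a)}{m!\,\Delta(x)}\det[g_0(a_j,x_i)],
\]
by the Harish-Chandra--Itzykson--Zuber formula; see Johansson (2001). Lemma \ref{Lemma:key} and \eqref{Eq:multilinear} give
\[
\Psi(S)=\frac{C_{m,1}}{\Delta(x)}\Pf\Big[\iint_{\R_+^2}g_0(a,x_i)g_0(b,x_j)K_q(a,b)\,da\,db\Big].
\]
Let the $x_i$ merge in groups of $d/2$, taking divided differences in rows and columns. For $S$ with distinct eigenvalues $x_1,\dots,x_n$, each of multiplicity $d$, we obtain
\begin{equation}\label{Eq:source}
\Psi(S)=C_{m,1}\,\Delta(x)^{-d^2/4}\Pf L(x).
\end{equation}
By analyticity this also holds for diagonal $S$ with complex $x_i$.

Lemma \ref{Lemma:shift}, with $V=\H$, $c=1$ and $v=\theta^{-1}-1$, gives $D(y)=\E\Psi(yI+\sqrt vZ_\H)$. The eigenvalues of $Z_\H$ are $\zeta_j/\sqrt d$, each of multiplicity $d$, where $\zeta$ has density
\[
|\Delta(\zeta)|^d\prod_{j=1}^n\frac{\Gamma(1+d/2)}{\Gamma(1+jd/2)}\,\phi(\zeta_j).
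\]
For $d=4$ this is the Gaussian symplectic ensemble. For $d=8$, the traceless part of $\H$ is spanned by nine anticommuting symmetric involutions, so $\zeta_{1,2}=(Z\pm\chi_9)/\sqrt2$ with an independent chi variable $\chi_9$; this gives the stated density. Substituting \eqref{Eq:source},
\[
D(y)=C_{m,1}\,\omega^{-d^2n(n-1)/8}\prod_{j=1}^n\frac{\Gamma(1+d/2)}{\Gamma(1+jd/2)}\;\E\Big[\Delta(Z_1,\dots,Z_n)^{d-d^2/4}\Pf L(y+\omega Z_1,\dots,y+\omega Z_n)\Big].
\]
For $d=8$ this is \eqref{Eq:octonion}.

For $d=4$ the Vandermonde factor disappears. By \eqref{Eq:multilinear}, $\Pf L(x)$ is the integral of $\Pf[K_{n+1}(a_i,a_j)]$ against $\prod_jg_0(a_{2j-1},x_j)g_1(a_{2j},x_j)$. By antisymmetry, each factor $g_0(a,x)g_1(b,x)$ may be replaced by its antisymmetric part $(b-a)g_0(a,x)g_0(b,x)$. Since $1+4\omega^2=1/\theta$, the expectation of this expression at $x=y+\omega Z$ is $\frac12W_y(a,b)$. Fubini's theorem applies also for imaginary $\omega$, because then $4|\omega|^2<1$. Thus $\E\Pf L=\mathcal I_n$, where $\mathcal I_0=1$ and
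\[
\mathcal I_l=2^{-l}\int_{\R_+^{2l}}\Pf[K_{n+1}(a_i,a_j)]_{i,j=1}^{2l}\prod_{j=1}^lW_y(a_{2j-1},a_{2j})\,da.
\]

We finish with the cycle expansion familiar from Dyson (1970). A matching in the Pfaffian, together with the fixed pairs $\{2i-1,2i\}$, forms a union of cycles. There are $2^{j-1}(l-1)!/(l-j)!$ choices for a cycle that contains the first pair and $j$ pairs in all. These choices contribute equally. Indeed, permuting pairs is an even permutation, while reversing a pair changes the signs of both the matching and $W_y$. The choice $(2,3),\dots,(2j-2,2j-1),(1,2j)$ has sign $+1$, and its integral is $(-1)^{j-1}\tr U_y^j$. Hence
\[
\mathcal I_l=\sum_{j=1}^l(-1)^{j-1}\frac{(l-1)!}{(l-j)!}\,t_j(y)\,\mathcal I_{l-j}.
\]
These are Newton's identities. They say that $\mathcal I_n/n!$ is the coefficient in \eqref{Eq:quaternion}.
\end{proof}

By Lemma \ref{Lemma:shift}, $D$ is entire. The formulae \eqref{Eq:complex}, \eqref{Eq:real}, \eqref{Eq:quaternion} and \eqref{Eq:octonion} hold for all complex $y$: the first three by the identity theorem, and the last because its proof allows complex $y$.

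\section{Isotropic Gaussian Random Fields on Two-Point Homogeneous Spaces}

A connected Riemannian manifold $T$ is two-point homogeneous if any pair of points can be moved by an isometry to any other pair at the same distance. By the classification of Wang and Tits, see Wolf (2011), $T$ is one of the following symmetric spaces, of dimension $N=dn$:
\begin{center}
\begin{tabular}{lll}
$d=1$:&$\R^N$, $\mathbb S^N$, $\R P^N$, $\R H^N$,&constant curvature $k$ (take $k=0$ if $N=1$);\\
$d=2$:&$\C P^n$, $\C H^n$, $n\ge2$,&curvature between $k$ and $4k$, $k\ne0$;\\
$d=4$:&$\mathbb HP^n$, $\mathbb HH^n$, $n\ge2$,&curvature between $k$ and $4k$, $k\ne0$;\\
$d=8$:&$\mathbb OP^2$, $\mathbb OH^2$,&curvature between $k$ and $4k$, $k\ne0$.
\end{tabular}
\end{center}
Identify a tangent space with $\mathbb F^n$. For a unit vector $u$, let $\Pi_u\in\H$ be the orthogonal projection onto the $\mathbb F$-line through $u$. For $d=8$ this is $\frac12(I+\sum_i\langle P_iu,u\rangle P_i)$, where $P_0,\dots,P_8$ are the nine involutions used above. For unit vectors $u,v$ the curvature tensor satisfies
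\begin{equation}\label{Eq:curvature}
R(u,v,v,u)=k\big(1-4\langle u,v\rangle^2+3\langle\Pi_uv,v\rangle\big);
\end{equation}
see Besse (1978, Chapter 3) and Brown and Gray (1972). For $S\in\H$ we have $\tr(S\Pi_u)=d\langle Su,u\rangle$. Hence the orthogonal projection of $uu^T$ onto $\H$ is $\Pi_u/d$.

Let $f$ be a centered, unit-variance Gaussian field on $T$ with $C^2$ paths and covariance $\rho(\dist(t,s)^2)$. Assume that $\rho$ is $C^2$ near $0$, write $\rho'=\rho'(0)$ and $\rho''=\rho''(0)$, and assume $\rho'<0$, which excludes constant fields. Set
\begin{equation}\label{Eq:parameters}
\begin{gathered}
\la=-2\rho',\qquad\tau=4\rho''+\tfrac23k\la,\qquad\sigma_1^2=8\rho''+\big(2d-\tfrac83\big)k\la,\\
\sigma^2=\begin{cases}\sigma_1^2,&d=1,\\8\rho''-\frac83k\la,&d\ge2,\end{cases}\qquad\theta=\frac{\sigma^2}{\sigma_1^2}.
\end{gathered}
\end{equation}
Let $M_u(f)$ be the number of local maxima of $f$ above level $u$ in a bounded open set, divided by the volume of that set, and let $M(f)=M_{-\infty}(f)$. As in Cheng and Schwartzman (2015a), the height distribution is $F(u)=\E\{M_u(f)\}/\E\{M(f)\}$. Its density is denoted by $h$.

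\begin{theorem}\label{Thm:main}
Let $T$ be any two-point homogeneous space and let $f$ be as above, with $\sigma^2>0$ and $\sigma_1^2>0$. Then
\begin{equation}\label{Eq:main}
\E\{M(f)\}=\Big(\frac{\sigma^2}{2\pi\la}\Big)^{N/2}\E D\Big(\frac{\sqrt\tau\,Z}\sigma\Big),\qquad
h(x)=\phi(x)\,\frac{\E D\big((\la x+\sqrt{\tau-\la^2}\,Z)/\sigma\big)}{\E D\big(\sqrt\tau\,Z/\sigma\big)}.
\end{equation}
The square roots may be imaginary, and the expectations converge absolutely. The entire function $D$ is given by
\begin{itemize}
\item[(i)] the Pfaffian formula \eqref{Eq:real} on $\R^N$, $\mathbb S^N$, $\R P^N$ and $\R H^N$;
\item[(ii)] the Pfaffian formula \eqref{Eq:complex} on $\C P^n$ and $\C H^n$;
\item[(iii)] the trace formula \eqref{Eq:quaternion} on $\mathbb HP^n$ and $\mathbb HH^n$;
\item[(iv)] the double integral \eqref{Eq:octonion} on $\mathbb OP^2$ and $\mathbb OH^2$.
\end{itemize}
In cases (i) and (ii) the Pfaffians are evaluated by Lemma \ref{Lemma:closed}.
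\end{theorem}

\begin{proof}
Fix $o\in T$ and let $H=-\nabla^2f(o)$. The geodesic symmetry at $o$ preserves the law of $f$, fixes $(f(o),H)$ and reverses $\nabla f(o)$. So $\nabla f(o)$ is independent of $(f(o),H)$. For a unit vector $u$,
\[
\langle Hu,u\rangle=\lim_{s\to0}s^{-2}\big[2f(o)-f(\exp_osu)-f(\exp_o(-su))\big].
\]
The limit holds almost surely, and hence in $L^2$ because the variables are Gaussian. It gives $\E\{f(o)H\}=\la I$. Similarly, $\nabla f(o)$ has covariance $\la I$.

For unit vectors $u,v$ we use the standard expansion
\[
\dist\big(\exp_osu,\exp_o(\pm sv)\big)^2=2s^2(1\mp\langle u,v\rangle)-\tfrac13s^4R(u,v,v,u)+O(s^5).
\]
Insert it into the product of two second differences and use \eqref{Eq:curvature}:
\begin{align*}
\E\{\langle Hu,u\rangle\langle Hv,v\rangle\}&=4\rho''+8\rho''\langle u,v\rangle^2-\tfrac43\rho'R(u,v,v,u)\\
&=\tau+\big(8\rho''-\tfrac83k\la\big)\langle u,v\rangle^2+2k\la\langle\Pi_uv,v\rangle.
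\end{align*}
The matrices $uu^T$ span all symmetric matrices. Hence the covariance operator of $H$ is $\sigma^2$ on $\H^\perp$, $\sigma_1^2$ on the traceless part of $\H$, and $\sigma_1^2+N\tau$ on $\R I$. Given $f(o)=x$, the mean of $H$ is $\la xI$ and $\tau$ is replaced by $\tau-\la^2$. In particular $\sigma_1^2+N(\tau-\la^2)\ge0$.

A $C^1$ Gaussian map from an open subset of $\R^N$ to $\R^N$ with nondegenerate marginals almost surely has no degenerate zero; see Armentano, Aza\"is and Le\'on (2023). So the Kac--Rice formula, as in Aza\"is and Wschebor (2009, Theorems 6.2 and 6.4), applies to the gradient in local charts. It gives
\begin{equation}\label{Eq:KR}
\E\{M_u(f)\}=(2\pi\la)^{-N/2}\int_u^\infty\phi(x)\,\E\{{\det}_+(H)\,|\,f(o)=x\}\,dx.
\end{equation}
Apply Lemma \ref{Lemma:shift} with $X_0=Y_\theta$, $V=\R I$, $Z_V=ZI/\sqrt N$ and $c=1/\theta$. The choices $v=N\tau/\sigma^2$ and $v=N(\tau-\la^2)/\sigma^2$ both satisfy $v\ge-c$, and they yield
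\[
\E\,{\det}_+(H)=\sigma^N\E D\Big(\frac{\sqrt\tau Z}\sigma\Big),\qquad
\E\{{\det}_+(H)\,|\,f(o)=x\}=\sigma^N\E D\Big(\frac{\la x+\sqrt{\tau-\la^2}Z}\sigma\Big).
\]
This proves \eqref{Eq:main}. For $d\ge2$ we have $\sigma_1^2-\sigma^2=2dk\la\ne0$, so $\theta\ne1$. Lemmas \ref{Lemma:RC} and \ref{Lemma:HO} now give (i)--(iv).
\end{proof}

\begin{remark}
The conditions $\sigma^2>0$ and $\sigma_1^2>0$ say exactly that the Hessian is a nondegenerate Gaussian matrix. The pair formed by the field and its Hessian may be degenerate. This happens when $\sigma_1^2+N(\tau-\la^2)=0$, that is, for Laplace eigenfunctions. If $\sigma^2$ or $\sigma_1^2$ vanishes, \eqref{Eq:KR} still holds and is continuous in the covariance of $H$. One may then add $\varepsilon$ to both quantities in \eqref{Eq:main} and let $\varepsilon\downarrow0$.
\end{remark}

\begin{remark}
In the notation of Cheng and Schwartzman (2015b), on $\R^N$ we have $\tau/\sigma^2=1/2$ and $\la^2/\sigma^2=\kappa^2/2$. On $\mathbb S^N$ we have $\tau/\sigma^2=(1+\kappa_1)/2$ and $\la^2/\sigma^2=\kappa_2/2$. Their setting is case (i) on these two spaces, with $N\le3$ and $\tau\ge\la^2$. In constant curvature, $D$ depends only on $N$. On the other spaces the curvature also enters $D$ through $\theta$, which is less than $1$ on projective spaces and greater than $1$ on hyperbolic spaces.
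\end{remark}

\section{Isotropic Gaussian Random Fields on the Complex Planes}

We now take $d=n=2$. For $0<\theta<1$ let
\begin{equation}\label{Eq:G}
\begin{split}
G(\theta)&=\frac{(1-\theta)^2}{2\theta^2}-\frac{3\sqrt3\,(3+2\theta)}{8\pi(2+\theta)^2}
+\frac{3(3+2\theta)^2}{4\pi(1+\theta)(2+\theta)^{5/2}\sqrt\theta}\arccos\Big(-\sqrt{\frac\theta{6+4\theta}}\Big)\\
&\quad-\frac{3\theta^2}{2\pi(1+\theta)\sqrt{(1-\theta)(3+\theta)}}\artanh\sqrt{\frac{3(1-\theta)}{3+\theta}}.
\end{split}
\end{equation}
For $\theta>1$, replace $\artanh$ by $\arctan$ and $1-\theta$ by $\theta-1$ in the last term. Put $\alpha=1/(4\theta)$, $\beta=1/(1+2\theta)$ and
\[
J_1=\int_{-y}^ye^{-2\theta x^2}dx,\qquad J_2=\int_{-y}^ye^{-2\theta x^2-(y-x)^2}dx,\qquad J_3=e^{-2y^2}\int_{-y}^ye^{2(1-\theta)x^2}dx.
\]
These are expressed through $\Phi$, except that $J_3$ requires $\erfi$ when $\theta<1$. Let $\Theta=\Theta_1+\Theta_2+\Theta_3$, where
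\begin{align*}
\Theta_1(y)&=2\alpha\big[y^4-(3+6\alpha)y^2+\tfrac32-3\alpha+15\alpha^2\big]J_1+2\alpha\big[(8+2\alpha)y^2-3+6\alpha-30\alpha^2\big]ye^{-2\theta y^2},\\
\Theta_2(y)&=\beta\big[2(1+\beta)^3y^4+6\beta(1+\beta)y^2-\tfrac32(1-\beta)\big]J_2+\beta^2\big[(1+\beta)^2y^2+\tfrac52\beta\big]ye^{-(2\theta+4)y^2}\\
&\quad-\beta\big[(\beta^3+4\beta^2+7\beta+8)y^2+\tfrac52\beta^2+3\beta-3\big]ye^{-2\theta y^2},\\
\Theta_3(y)&=\frac{3(J_2-J_3)}{4(1+\theta)}.
\end{align*}

\begin{proposition}\label{Prop:plane}
Let $T=\C P^2$ or $\C H^2$, and let $f$ satisfy the hypotheses of Theorem \ref{Thm:main}. Then
\[
\E\{M(f)\}=\Big(\frac{\sigma^2}{2\pi\la}\Big)^2G(\theta).
\]
The height of a local maximum is distributed as $rX+\sqrt{1-r^2}\,Z$, where $r=2\la/(\sqrt3\,\sigma_1)\in(0,1]$, and $X$ is independent of $Z$ with density
\[
h_*(x)=\frac{(2\theta)^{3/2}}{\sqrt\pi\,G(\theta)}\,\phi(x)\,\Theta\Big(x\sqrt{\frac3{4\theta}}\Big),\qquad x>0.
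\]
For Laplace eigenfunctions, $r=1$ and $h=h_*$.
\end{proposition}

\begin{proof}
Here \eqref{Eq:parameters} gives $\sigma_1^2+4\tau=3\sigma_1^2$. So $X_*=\tr H/(\sqrt{12}\,\sigma_1)$ is standard normal, and $f(o)=rX_*+\sqrt{1-r^2}\,Z$ with $Z$ independent of $H$. By \eqref{Eq:KR}, the height of a maximum has the same representation, with the law of $X_*$ reweighted by $\det_+(H)$.

Write the unordered eigenvalues of the Hermitian part of $H/\sigma$ as $a=y-x$ and $b=y+x$. Then $y=X_*\sqrt{3/(4\theta)}$, and $x$ is independent of $y$ with density $2(2\theta)^{3/2}\pi^{-1/2}x^2e^{-2\theta x^2}$. Lemma \ref{Lemma:key} gives, for $y>0$,
\begin{equation}\label{Eq:giveny}
\E\{{\det}_+(H/\sigma)\,|\,y\}=\frac{(2\theta)^{3/2}}{\sqrt\pi}\int_{-y}^yxe^{-2\theta x^2}\,C_{2,1}K_2(y-x,y+x)\,dx.
\end{equation}
By \eqref{Eq:K}, $C_{2,1}K_2=k_1+k_2+k_3$, where
\begin{gather*}
k_1=(b-a)\big(a^2b^2-a^2-ab-b^2+\tfrac32\big),\\
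k_2=e^{-a^2}\big(b^3-\tfrac32b\big)-e^{-b^2}\big(a^3-\tfrac32a\big),\qquad k_3=\tfrac{3\sqrt\pi}4K_0(a,b).
\end{gather*}
We claim that $k_i$ contributes $\Theta_i(y)$ to the integral in \eqref{Eq:giveny}. The contributions of $k_1$ and $k_2$ are
\[
\int_{-y}^y2x^2\big[(y^2-x^2)^2-3y^2-x^2+\tfrac32\big]e^{-2\theta x^2}dx,\qquad
\int_{-y}^y2x\big[(y+x)^3-\tfrac32(y+x)\big]e^{-2\theta x^2-(y-x)^2}dx.
\]
The weights are Gaussian in $x$, with mean and variance $(\mu,v)=(0,\alpha)$ and $(\beta y,\beta/2)$ respectively. For such a weight $\varpi$, the moments $n_j=\int_{-y}^yx^j\varpi\,dx$ satisfy $n_{j+1}=\mu n_j+jvn_{j-1}-v[x^j\varpi]_{-y}^y$. This recursion yields $\Theta_1$ and $\Theta_2$. The contribution of $k_3$ is
\[
\tfrac{3\sqrt\pi}4\,e^{-2y^2}\int_{-y}^yxe^{-2(1+\theta)x^2}\big[\erfi(y+x)-\erfi(y-x)-\erfi(2x)\big]dx.
\]
The bracket vanishes at $x=\pm y$, and one integration by parts gives $\Theta_3$. This proves the formula for $h_*$, provided that $\E\det_+(H/\sigma)=G(\theta)$.

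To verify this, put $c=2\theta/3$ and $\varpi=e^{-c(a^2-ab+b^2)}$. Averaging \eqref{Eq:giveny} over $y$ gives
\[
\E\,{\det}_+(H/\sigma)=\frac{\theta^2}{\sqrt3\,\pi}(S_1+S_2+S_3),\qquad S_i=\iint_{\R_+^2}(b-a)\,k_i\,\varpi\,da\,db.
\]
The polar coordinates $y=s\cos\varphi$, $\sqrt3\,x=s\sin\varphi$, $|\varphi|<\pi/3$, give
\[
S_1=\frac8{3\sqrt3}\Big[\frac\pi{9c^4}-\frac\pi{3c^3}+\frac3{4c^2}\Big(\frac\pi3-\frac{\sqrt3}4\Big)\Big]=\frac{\sqrt3\,\pi(1-\theta)^2}{2\theta^4}-\frac9{8\theta^2}.
\]
Let $\delta=c(4+3c)$ and $m_j=\iint_{\R_+^2}b^je^{-a^2}\varpi\,da\,db$. Integration by parts gives $\delta m_2=2(1+c)m_0+\frac12$ and $\delta m_4=6(1+c)m_2+\frac1{2c}$, and then
\[
S_2=\frac{2+c}{1+c}\Big(m_4-\frac32m_2\Big)-\frac{2-3c}{4c^2(1+c)}=\frac{3(2+c)(4-3c^2)}{\delta^2}\,m_0+\frac{(2+3c)^2}{2\delta^2}.
\]
The formula for $\Theta_3$ gives $S_3=3(m_0-m')/(2+3c)$, where $m'=\iint_{\R_+^2}e^{-2ab}\varpi\,da\,db$. The total coefficient of $m_0$ in $S_2+S_3$ is $48(1+c)^2/(\delta^2(2+3c))$. Finally, polar coordinates give
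\[
m_0=\frac1{\sqrt\delta}\arccos\Big(-\sqrt{\frac\theta{6+4\theta}}\Big),\qquad
m'=\frac{\sqrt3}{\sqrt{(1-\theta)(3+\theta)}}\artanh\sqrt{\frac{3(1-\theta)}{3+\theta}},
\]
with the stated change for $\theta>1$. Adding the three terms gives \eqref{Eq:G}.
\end{proof}

\begin{remark}
On $\C P^2$ with $k=1$ the volume is $\pi^2/2$ and $\sigma^2/\la=4\theta/(1-\theta)$. The expected total number of local maxima is therefore
\[
\frac{2\theta^2}{(1-\theta)^2}\,G(\theta).
\]
For the random eigenfunction with eigenvalue $4\ell(\ell+2)$, $\ell\ge2$, one has $\theta=1-3/(\ell(\ell+2))$. Two limits provide independent checks. As $\theta\to0$ the total tends to $1$, in agreement with the fact that a generic Hermitian form has one local maximum on $\C P^2$. As $\theta\to1$,
\[
G(\theta)\to\frac{50\arccos(-1/\sqrt{10})-57}{48\sqrt3\,\pi},
\]
which is the constant for $\R^4$ in Aza\"is and Delmas (2022, Proposition 3.8 of the arXiv version).
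\end{remark}

\end{document}
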